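\documentclass[lettersize,journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}_p}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bom}{\bm{\omega}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\bSig}{\bm{\Sigma}}
\newcommand{\row}{\mathrm{row}}
\newcommand{\col}{\mathrm{col}}

\begin{document}

\title{An Elementary Proof of Perfect Privacy for Discriminator-Based Byzantine-Resilient Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning (FL) has to hide the users' updates while limiting the influence of corrupt ones. The main theorem of Xia, Hofmeister, Egger and Bitar says that both goals can be met with perfect information-theoretic (IT) privacy when updates are weighted by a polynomial discriminator. We give an elementary, self-contained proof of this achievability result by computing the same aggregate in a simpler way. Each user weights its own update and shares it once, together with a certificate. What remains is a sum and a multiplication by a random scalar. The proof invokes no theorem on secure computation, meets the stated cost bounds, and needs a number of users that does not depend on the degree of the discriminator. Two points of the original statement fail when read literally: its protocol leaks quantized norms, and its convergence bound does not contract. We explain and repair both.
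\end{abstract}

\section{Introduction}
In federated learning (FL)~\cite{mcmahan}, a federator trains a model by repeatedly aggregating updates that users compute from their own data. The updates reveal information about those data, which calls for private aggregation~\cite{bonawitz}. They may also be corrupted by Byzantine users, which calls for an aggregation rule that examines them~\cite{blanchard}. The difficulty is to examine updates that must stay hidden.

BREA~\cite{brea}, ByzSecAgg~\cite{byzsecagg} and RFLPA~\cite{rflpa} address this problem by secret sharing combined with computational assumptions. Recent work also treats decentralized and lightweight settings~\cite{giskard,joo}. Xia, Hofmeister, Egger and Bitar~\cite[Theorem~1]{xia} state a guarantee of perfect information-theoretic (IT) privacy for a polynomial version of FLTrust~\cite{fltrust}. Their scheme, ByITFL, shares the updates and then computes norms, trust scores and weighted sums on the shares. Its analysis imports Lagrange coded computing~\cite{lcc}, verifiable secret sharing~\cite{bgw}, and a re-randomization protocol in which the shares are themselves verifiably shared~\cite{grr,al}. We know of no other route to that theorem in the literature.

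Our proof rests on the fact that a user's trust score depends only on its own update and a public vector. The user can therefore compute its entire summand in the clear. That it did so correctly is a system of quadratic equations, which every other user can test on its own share while the sharing is being verified. This removes the evaluation of the discriminator on shares, the opening of norms, and all sharing of shares. A single Reed--Solomon code remains. Privacy and correctness then follow from interpolation and from counting roots.

The ingredients are known. The closest idea is in ByzSFL~\cite{byzsfl}, where users compute their own FLTrust weights and prove them correct, using two servers and computational assumptions. Certifying inputs and then adding them is also the design of Prio~\cite{prio}, and sharing with a proof is studied as verifiable relation sharing in~\cite{akp}. Our consistency and product tests adapt those of~\cite{bgw,cdm}, and our masked multiplication is that of~\cite{dn}. Range checks by binary digits are standard; see~\cite{pine} on wrap-around in norm tests. For convergence we use the net argument of~\cite{csx} and the ball around the root update from~\cite{aflguard}. Our contribution is a combination of these ideas that is short enough to prove in full.

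\section{System Model and Preliminaries}
We write $[n]=\{1,\dots,n\}$. The symbol $\circ$ is the entrywise product, $\bm 1$ is the all-one vector of length $m$, and $\log$ is the natural logarithm.

\subsection{Federated Learning Model}
We use the model of~\cite{xia}. In each iteration the federator broadcasts $\bw\in\mathbb R^d$. User $i\in[n]$ computes an update $\bu_i$ from its dataset $D_i$, and the federator computes $\bu_0$ from a root dataset $D_0$. Rounding the entries of $q\bu_i/\|\bu_i\|$ at random, without bias, to neighboring integers gives $\bar\bu_i\in\mathbb Z^d$; a zero update stays zero. The vector $\bar\bu_0$ is public.

Fix $0<\varepsilon<1$. A vector $\bv\in\mathbb Z^d$ \emph{passes} if $|\|\bv\|^2-q^2|<\varepsilon q^2$. Let $h$ be the discriminator, an integer polynomial\footnote{A rational polynomial in the cosine is brought to this form by substituting $x/q^2$ and clearing denominators. The common factor cancels in $\bnu$.} of degree $\tau$. The \emph{contribution} of $\bv$ is
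\[
\bc(\bv)=\begin{cases}h(\langle\bar\bu_0,\bv\rangle)\,(1,\bv)&\text{if $\bv$ passes,}\\ \bm 0&\text{otherwise.}\end{cases}
\]
For a set $\cA$ of participating users, the aggregate $\bnu$ of~\cite{xia} is
\begin{equation}\label{eq:agg}
\bSig=(\Sigma_1,\bSig_2)=\sum_{i\in\cA}\bc(\bar\bu_i),\qquad \bnu=\bSig_2/\Sigma_1 .
\end{equation}
Knowing $\bnu$ is equivalent to knowing the span $\mathbb Q\bSig$. If $\Sigma_1=0$, a case left undefined in~\cite{xia}, we let $\bnu$ denote this span.

\subsection{Threat Model and Defense Goals}
Communication is synchronous, over private channels and a broadcast channel, as required by the verifiable sharing~\cite{bgw} used in~\cite{xia}. A malformed message counts as missing. The federator follows the protocol.

\subsubsection{IT Privacy}
The \emph{coalition} consists of the federator and a set $\cT$ of $t$ users, with unlimited computing power. Let $M_\cT,M_0$ be the messages they receive, let $\mathcal H=[n]\setminus\cT$, and put
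\[
\mathsf K=(\bu_\cT,\bu_0,\bar\bu_0,D_\cT,D_0,\bw).
\]
Let $\mathsf X$ consist of $\cA$ and the contributions submitted by $\cA\cap\cT$. We require
\begin{equation}\label{eq:priv}
I(\bu_{\mathcal H};M_\cT,M_0\mid \mathsf K,\mathsf X,\bnu)=0 .
\end{equation}
This is condition (2) of~\cite{xia}, with the participants and the coalition's actual quantized inputs made explicit.

Users in $\cT$ may deviate arbitrarily. Users outside $\cT$ may start from arbitrary updates and may drop out, but otherwise follow the protocol. Thus, for privacy only, a user that deviates further counts as a colluder. Such a convention is needed in~\cite{xia} too, since that user could forward its shares to the federator.

\subsubsection{Byzantine Resilience}
Up to $b$ users deviate arbitrarily and may know all data and all randomness. The others are \emph{honest}. No relation between $b$ and $t$ is assumed.

\subsubsection{Dropout Tolerance}
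Up to $e$ honest users stop at arbitrary moments of the iteration. For privacy, these moments are fixed in advance or chosen by the coalition. An honest user that has not stopped is \emph{active}.

\subsection{Preliminaries}\label{sec:prelim}
A passing vector has entries in $[-2q,2q]$. Hence $B=2nq\max_{|x|\le 2dq^2}|h(x)|$ bounds the entries of any sum of at most $n$ contributions. Fix a prime
\[
p>\max\{2B^2,\;4dq^2,\;n+m\}
\]
and distinct nonzero points $\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_m\in\F$. For a fixed discriminator, $\log p$ can be taken of the same order as in~\cite{xia}. Put
\[
k=m+t-1 .
\]

\subsubsection{Packed Secret Sharing}
Pad a vector $\bm a$ with zeros and cut it into $m$ blocks of equal length. A vector-valued polynomial \emph{carries} $\bm a$ if its values at $\beta_1,\dots,\beta_m$ are these blocks~\cite{fy,lcc}. The \emph{share} of user $j$ is its value at $\alpha_j$. A \emph{random sharing} of $\bm a$ is uniform among the polynomials that carry $\bm a$ and obey a given degree bound. If that bound is at least $k$, any $m+t$ values can be interpolated, so the shares of $\cT$ are uniform whatever $\bm a$ is.

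\subsubsection{Decoding}
A polynomial of degree at most $2k$ is determined by its $n$ shares when $b'$ are wrong, $e'$ are missing and $2b'+e'\le n-2k-1$. Indeed, two candidates would agree at $2k+1$ points. In the scalar case it can be found, and evaluated at all $\beta_l$, in $O(n\log^2n\log\log n)$ operations~\cite{gao,vzgg}.

A fraction with numerator and denominator at most $B$ in absolute value is determined by its residue modulo $p$, because the cross-difference of two such fractions is at most $2B^2<p$ in absolute value. The extended Euclidean algorithm recovers it~\cite{vzgg}.

\section{Main Results}
An iteration of the scheme has five steps.
\begin{itemize}
\item[A.] Each user computes its contribution and a certificate.
\item[B.] It shares them, along with some masks.
\item[C.] The users validate each sharing.
\item[D.] They add their shares and multiply by a hidden nonzero scalar.
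\item[E.] The federator decodes and updates the model.
\end{itemize}

\subsection{Privacy, Resilience and Complexity}
As in~\cite[Theorem~1]{xia}, costs are expressed in field elements and field operations as functions of $n,d,m$. We regard $q$ and $h$ as fixed, and do not count local training or conversions between real numbers and field elements. A broadcast is charged to its sender and to every party that has to read it.

\begin{thm}\label{thm:main}
Let there be $n$ users, with up to $b$ Byzantine users, $t$ colluders and $e$ dropouts, and let $m\ge1$. Suppose that
\begin{equation}\label{eq:n}
n\ge 2b+2(m+t-1)+e+1 .
\end{equation}
The scheme of Section~\ref{sec:scheme} has the following properties.
\begin{enumerate}
\item Every iteration satisfies \eqref{eq:priv}.
\item With no probability of error, the federator recovers the aggregate \eqref{eq:agg} or detects $\Sigma_1=0$. The set $\cA$ contains every honest user that does not drop out. Honest members of $\cA$ contribute $\bc(\bar\bu_i)$, and Byzantine members contribute $\bc(\bv_i)$ for some $\bv_i\in\mathbb Z^d$.
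\item Per iteration, each user has communication and computation cost $O(\frac dm n^3+n^4)$. The federator has communication cost $O(\frac dm n+n^2)$ and computation cost $O((\frac dm n+n^2)\log^2n\log\log n)$.
\item The iterates satisfy Theorem~\ref{thm:conv}.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The hypothesis $n\ge2b+(\tau+2)(m+t-1)+e+1$ of~\cite[Theorem~1]{xia} implies \eqref{eq:n}, and none of the four cost bounds exceeds the one stated there.

\begin{remark}
Theorem~\ref{thm:main} concerns the aggregate of ByITFL, computed by a different protocol. Some change is necessary, because ByITFL opens each $\|\bar\bu_i\|^2$. Let two benign users hold $(1,0)$ and $(1,1)$ in uniformly random order, with all other updates fixed and $q$ so large that both always pass. By symmetry, $\bnu$ is independent of the order. The first user's squared norm equals $q^2$ in one order and is nonconstant in the other. The mutual information in \eqref{eq:priv} is therefore positive.
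\end{remark}

\subsection{Convergence}
We spell out the assumptions that~\cite{xia} takes from~\cite{fltrust}. The expected loss $F$ is $\mu$-strongly convex with $L$-Lipschitz gradient on a closed convex parameter set $\Theta$. Its minimizer satisfies $\nabla F(\bw^\star)=\bm 0$, and $\Theta$ lies within distance $z\sqrt d$ of $\bw^\star$.

The root update $\bu_0(\bw)$ is the mean of the gradients of $|D_0|$ i.i.d.\ samples. It is $L_1$-Lipschitz in $\bw$ with probability at least $1-\delta/3$, where $0<\delta<1$. Let $\bm\zeta(\bw)$ be the gradient of one sample minus $\nabla F(\bw)$. For all unit vectors $\bv$ and all $\bw\in\Theta\setminus\{\bw^\star\}$, the variables
\[
Y_1=\langle\bm\zeta(\bw^\star),\bv\rangle,\qquad
Y_2=\frac{\langle\bm\zeta(\bw)-\bm\zeta(\bw^\star),\bv\rangle}{\|\bw-\bw^\star\|}
\]
satisfy $\mathbb E\exp(xY_i)\le\exp(\sigma_i^2x^2/2)$ for $|x|\le1/\Lambda_i$.

With $L_2=\max\{L,L_1\}$ and the abbreviations
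\[
\xi=\frac{\sigma_2}{L_2}\sqrt{\frac d{|D_0|}},\qquad
J=\frac{\sigma_2^2z\sqrt{|D_0|}}{\Lambda_2\sigma_1},
\]
the constants of~\cite{xia} are
\begin{align*}
\Delta_1&=\sigma_1\sqrt{2\big(d\log6+\log(3/\delta)\big)/|D_0|},\\
\Delta_2&=\sigma_2\sqrt{2\big(d\log(18/\xi)+\log(6J/\delta)\big)/|D_0|}.
\end{align*}
We assume that $D_0$ is large enough that $\Delta_i\le\sigma_i^2/\Lambda_i$ and $\xi\le1\le J$. These conditions are not displayed in~\cite{xia}; they give the range of the tail and covering bounds from which $\Delta_1,\Delta_2$ arise.

Step~E has a parameter $\theta$. The choice $\theta=2$ is the update rule of~\cite{xia}.

\begin{thm}\label{thm:conv}
Let the learning rate be $\eta=\mu/(2L^2)$. With probability at least $1-\delta$, for every behavior of the users and all $\rho\ge0$,
\begin{multline}\label{eq:conv}
\|\bw^{(\rho)}-\bw^\star\|\le(1-\Gamma)^\rho\|\bw^{(0)}-\bw^\star\|\\
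+12\eta\Delta_1\sum_{j=0}^{\rho-1}(1-\Gamma)^j .
\end{multline}
For $\theta=2$ this holds with
\begin{equation}\label{eq:gamma}
\Gamma=1-\big(\sqrt{1-\mu^2/(4L^2)}+24\eta\Delta_2+2\eta L\big).
\end{equation}
For $\theta=\mu/(2L)$ it holds with the term $2\eta L$ deleted. In that case $\Gamma>0$ once $\Delta_2$ is small enough, and the last term of \eqref{eq:conv} is then at most $12\eta\Delta_1/\Gamma$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}

\begin{remark}
In~\cite[Theorem~3]{xia} the bound is printed with \eqref{eq:gamma} and last term $12\eta\Delta_1/\Gamma$. We do not prove that form, because it is false. Put $\kappa=\mu/L$. The square root in \eqref{eq:gamma} comes from the choice $\eta=\mu/(2L^2)$~\cite[Lemma~3]{csx}. For this choice $1-\Gamma\ge1-\kappa^2/4+\kappa>1$, so the printed bound fails at $\rho=0$. Nor does it hold for all small $\eta$: at $\rho=1$, letting $\eta\to0$ would give $1\le\sqrt{1-\kappa^2/4}$. The case $\theta=2$ above is what the original argument yields. The case $\theta=\mu/(2L)$ gives the intended geometric convergence to a neighborhood of $\bw^\star$.
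\end{remark}

\section{The Scheme}\label{sec:scheme}
Every user acts once as the \emph{dealer} in Steps A--C. These $n$ dealings run in parallel.

\subsection{Local Computation}\label{sec:local}
We describe the allowed contributions by equations over $\F$ of the form (affine)$\cdot$(affine)$=$(affine).

The equation $x\cdot x=x$ makes $x$ a bit. For an integer $R\ge0$ and $j=\lfloor\log_2(R+1)\rfloor$, the subset sums of
\[
1,\,2,\,\dots,\,2^{j-1},\;R+1-2^j
\]
are exactly $0,\dots,R$. So $j+1$ bits and one affine equation say that an element is the residue of an integer in a given interval of length $R$. Now impose the following.
\begin{itemize}
\item Each $v_l$, $l\in[d]$, lies in $[-2q,2q]$, and $v_l\cdot v_l=v_l'$.
\item The sum $\sum_lv_l'$ lies in the interval of passing squared norms.
\item $g=h(\langle\bar\bu_0,\bv\rangle)$, written out by Horner's rule.
\item $\pi$ is a bit, $c_0=\pi\cdot g$, and $c_l=c_0\cdot v_l$ for $l\in[d]$.
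\item $\lambda\cdot\lambda'=1$.
\end{itemize}
Since $p>4dq^2$, the sum of squares cannot wrap around, so $\bv$ passes as an integer vector. Hence every solution has $\lambda\ne0$, and $\bc=(c_0,\dots,c_d)$ is the residue of a contribution, namely $\bc(\bv)$ or $\bm 0=\bc(\bm 0)$.

Collect all unknowns, together with unconstrained \emph{pads} $r_1,\dots,r_n$, in a vector $\bom$, and write the system as
\begin{equation}\label{eq:sys}
\phi_1(\bom)\circ\phi_2(\bom)=\phi_3(\bom)
\end{equation}
with public affine maps $\phi_i$. The number of unknowns, the number of equations and the cost of evaluating the $\phi_i$ are all $O(d\log q+\tau+n)$.

Dealer $i$ draws its \emph{multiplier} $\lambda\in\F^*$ and its pads independently and uniformly, and completes them to a solution with $\bc=\bc(\bar\bu_i)$. If $\bar\bu_i$ passes, it takes $\bv=\bar\bu_i$ and $\pi=1$. Otherwise it takes $\bv=(q,0,\dots,0)$ and $\pi=0$.

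\subsection{Sharing}
A \emph{bundle} is a tuple of polynomials that has the following form for some vector $\bom$, not necessarily a solution of \eqref{eq:sys}.
\begin{center}
\begin{tabular}{c|c|c}
Polynomial & Degree at most & Carries\\ \hline
$W$ & $k$ & $\bom$\\
$P_1,\ P_2$ & $k$ & $\phi_1(\bom),\ \phi_2(\bom)$\\
$P_3$ & $2k$ & $\phi_3(\bom)$\\
$C,\ E$ & $k$ & $\bc,\ \lambda\bm 1$\\
$R_a$, $a\in[n]$ & $k$ & $r_a\bm 1$\\
$Z_0,\dots,Z_n$ & $2k$ & $\bm 0$
\end{tabular}
\end{center}
The $Z_a$ are the \emph{masks}. The mask $Z_0$ has as many entries as $C$, and the others are scalar. We regard a bundle as one vector-valued polynomial. The bundles form a public affine space $\cV$. A bundle is \emph{valid} if $P_1\circ P_2=P_3$. Evaluating this identity at the $\beta_l$ shows that its $\bom$ solves \eqref{eq:sys}.

The dealer forms a valid bundle $f$ for its solution. It sets $P_3=P_1\circ P_2$ and uses independent random sharings for all other components. It draws $f_1,\dots,f_t$ independently and uniformly from the linear space $\cV-f$, and puts
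\[
S(x,y)=f(x)+\sum_{l=1}^t y^lf_l(x).
\]
It sends user $j$ the polynomials
\[
\col_j(x)=S(x,\alpha_j),\qquad \row_j(y)=S(\alpha_j,y).
\]
A column lies in $\cV$, and a row has degree at most $t$. User $j$ takes $\row_j(0)$ as its share of the bundle.

\subsection{Validation}
\begin{enumerate}
\item Each user $i$ sends $\col_i(\alpha_j)$ to each $j$, itself included. If $j$ receives a value different from $\row_j(\alpha_i)$, it broadcasts the complaint $(i,j)$, and the dealer broadcasts $S(\alpha_j,\alpha_i)$. A missing value causes no complaint.
\item User $j$ publicly \emph{objects} if its row or column is missing or contradicts a broadcast value, if $\col_j\notin\cV$, or if its share violates $P_1\circ P_2=P_3$. The dealer broadcasts the row of each objector, who adopts it.
\item User $i$ also objects if $\col_i(\alpha_j)\ne\row_j(\alpha_i)$ for some broadcast row.
\end{enumerate}
The dealer is \emph{accepted} if it made all required broadcasts and at most $b$ users objected in total. This depends only on broadcasts, so the active users agree on the set $\cA$ of accepted dealers.

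\subsection{Computation on the Shares}
From now on, $C$, $R_a$ and $Z_a$ denote the sums of these components over the accepted dealers. Let $E_a$ and $\lambda_a$ be the component $E$ and the multiplier of dealer $a$, with $E_a=\lambda_a=1$ if $a\notin\cA$. To \emph{open} a polynomial, the users send their shares of it to the federator, who decodes.

Start with $\Pi_0=1$. For $a=1,\dots,n$, the users open
\[
Q_a=E_a\Pi_{a-1}-R_a+Z_a .
\]
The federator broadcasts $y_a=Q_a(\beta_1)$, and the users set $\Pi_a=y_a+R_a$. Finally they open
\[
Q_0=\Pi_nC+Z_0 .
\]
Each user computes its shares by applying these formulas at its own point.

\subsection{Private Aggregation}
The polynomial $Q_0$ carries a multiple of $\bSig$ by a nonzero scalar. The federator divides by the first entry and recovers the fractions that make up $\bnu$. It sets $\hat\bu=\pm\|\bu_0\|\bnu/\|\bnu\|$, with the sign chosen so that $\langle\hat\bu,\bu_0\rangle\ge0$. If $\Sigma_1=0$ or $\bnu=\bm 0$, it sets $\hat\bu=\bu_0$.

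Let $\bu$ be the point nearest to $\hat\bu$ in the ball
\begin{equation}\label{eq:ball}
\|\bu-\bu_0\|\le\theta\|\bu_0\| .
\end{equation}
For $\theta=2$ this is $\hat\bu$ itself. The next model is $\bw-\eta\bu$, projected onto $\Theta$ if it lies outside.

\section{Conclusion}
When each user certifies its own summand, perfectly private trust-weighted aggregation needs one verified sharing per user and no polynomial of degree above $2(m+t-1)$. This gives a short proof of the achievability theorem of~\cite{xia} under a weaker condition on $n$. The convergence bound, like the original one, rests on the root dataset alone: it limits the harm that users can do and does not measure their benefit. We have not treated the second scheme of~\cite{xia}, which uses a trusted third party.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{lem}\label{lem:share}
Steps B and C have the following properties.
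\begin{enumerate}
\item[(a)] An honest dealer that does not drop out is accepted.
\item[(b)] For each accepted dealer there is a valid bundle $f$ such that every active user $j$ holds $f(\alpha_j)$. For an honest dealer it is the bundle that the dealer chose.
\item[(c)] In the privacy setting, the coalition's view of a dealing from outside $\cT$ can be generated from $(f(\alpha_j))_{j\in\cT}$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) All rows, columns and answers come from one polynomial $S$ with a valid $f$, so only Byzantine users object.

(b) Let $\cG$ be the set of active users that never objected. By \eqref{eq:n},
\[
|\cG|\ge n-2b-e\ge2k+1\ge t+1 .
\]
For $i\in\cG$ and active $j$, the final row of $j$ satisfies
\[
\row_j(\alpha_i)=\col_i(\alpha_j).
\]
If that row was broadcast, $i$ checked this in round~3. If it was not, a mismatch would have led to a broadcast value contradicting $i$ or $j$, and that user would have objected in round~2.

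Choose $t+1$ users in $\cG$, and let $\gamma_i$ be the Lagrange coefficients that give the value at $0$ from the values at their points. Put $f=\sum_i\gamma_i\col_i$. Since $\sum_i\gamma_i=1$, we have $f\in\cV$. For every active $j$,
\[
\row_j(0)=\sum_i\gamma_i\row_j(\alpha_i)=\sum_i\gamma_i\col_i(\alpha_j)=f(\alpha_j).
\]
For this bundle, $P_1\circ P_2-P_3$ has degree at most $2k$ and vanishes at the points of $\cG$. It is therefore zero, and $f$ is valid. For an honest dealer, $\sum_i\gamma_i\col_i=S(x,0)$.

(c) The matrix $(\alpha_j^l)_{j\in\cT,\,l\in[t]}$ is invertible. So the $t$ columns of the coalition are uniform on $\cV^t$, whatever $f$ is. The row of $j\in\cT$ is determined by $t+1$ values: $f(\alpha_j)$ at $0$, and $\col_i(\alpha_j)$ at $\alpha_i$ for $i\in\cT$.

Validation adds nothing to these rows and columns. A value sent to $j\in\cT$ from outside lies on $\row_j$. A user outside $\cT$ complains only when a member of $\cT$ has misreported its own column. So every broadcast value lies on a row or column of the coalition. A user outside $\cT$ objects only if the dealer dropped out before reaching it, and then the dealer broadcasts nothing. So every broadcast row belongs to the coalition.
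\end{proof}

\subsection{IT Privacy}
We use the values of the openings found in part~B below, which does not depend on this part. Let $\mathsf D$ consist of $\mathsf K$ and the updates and contributions of the users outside $\cT$. Let $\mathsf V$ be the coalition's view after Step~C. We include in it $\mathsf K$, the coalition's randomness and all rows and columns intended for $\cT$, delivered or not.

\emph{The dealings.} In a bundle dealt from outside $\cT$, the coalition's shares of $P_3$ are determined by those of $P_1$ and $P_2$. Its other shares are uniform, whatever $\bom$ is. In a dealing from inside $\cT$, the other users only react to what the coalition sent them. By Lemma~\ref{lem:share}(c), it follows that, given $\mathsf K$, the view $\mathsf V$ is jointly independent of $\mathsf D$ and the multipliers and pads chosen outside $\cT$. It constrains the masks chosen outside $\cT$ only through the shares of $\cT$.

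The view $\mathsf V$ determines $\cA$, the bundles of $\cA\cap\cT$, and hence $\mathsf X$. Condition on $\mathsf V$ and $\mathsf D$. Since $|\cA|\ge n-b-e>t$, we may fix a dealer $i\in\cA\setminus\cT$.

\emph{The opened values.} For $a\in[n]$, the polynomial $Q_a$ carries $y_a\bm 1$, where $y_a$ is $\lambda_1\cdots\lambda_a$ minus the sum of the accepted dealers' $a$th pads. The polynomial $Q_0$ carries $\lambda_1\cdots\lambda_n\bSig$. The multiplier and pads of dealer $i$ are still independent and uniform. Hence
\[
(y_1,\dots,y_n,\ \lambda_1\cdots\lambda_n)\ \text{ is uniform on }\ \F^n\times\F^* .
\]
So $Q_0$ carries a uniform generator of $\F\bSig$, independent of the $y_a$. This span is determined by $\bnu$, because the nonzero entries of $\bSig$ remain nonzero modulo $p$.

\emph{The opened polynomials.} Condition further on all components of all bundles except the masks of dealer $i$. This fixes the opened values, and fixes each $Q_a$ up to one mask of dealer $i$, a different mask for each $a$. So the $Q_a$ are independent, each uniform among the polynomials of degree at most $2k$ with the given values at the $\beta_l$ and at the $\alpha_j$, $j\in\cT$. The latter values can be computed from $\mathsf V$ and $y_1,\dots,y_n$.

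After Step~C, users outside $\cT$ send only shares of the $Q_a$. The rest $\mathsf V'$ of the view can therefore be generated from $(\mathsf V,\bnu)$. Since $\mathsf X$ is a function of $\mathsf V$, and $\bnu$ is a function of $(\mathsf D,\mathsf X)$,
\[
\Pr(\mathsf V,\mathsf V'\mid\mathsf D,\mathsf X)
=\Pr(\mathsf V\mid\mathsf K,\mathsf X)\,\Pr(\mathsf V'\mid\mathsf V,\bnu).
\]
The right side depends on $(\mathsf D,\mathsf X)$ only through $(\mathsf K,\mathsf X,\bnu)$. This proves \eqref{eq:priv}.

\subsection{Resilience and Dropout Tolerance}
By Lemma~\ref{lem:share}(a,b) and Section~\ref{sec:local}, the set $\cA$ and its contributions are as claimed, every $\lambda_a$ is nonzero, and the active users hold correct shares of all accepted bundles. In particular, $C$ carries $\bSig$.

Suppose that the active users hold shares of a polynomial $\Pi_{a-1}$ of degree at most $k$ that carries $\lambda_1\cdots\lambda_{a-1}\bm 1$. This is true for $a=1$. Then $Q_a$ has degree at most $2k$, and \eqref{eq:n} ensures that it is decoded correctly. At every $\beta_l$ it takes the value
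\[
y_a=\lambda_1\cdots\lambda_a-R_a(\beta_1).
\]
So $\Pi_a=y_a+R_a$ has degree at most $k$ and carries $\lambda_1\cdots\lambda_a\bm 1$.

By induction, $Q_0$ has degree at most $2k$, is decoded correctly, and carries $\lambda_1\cdots\lambda_n\bSig$. The first entry of this vector vanishes exactly when $\Sigma_1=0$. Otherwise the scalar cancels on division, and Section~\ref{sec:prelim} gives $\bnu$ exactly.

\subsection{Complexity}
A bundle consists of
\[
s=O\big((d\log q+\tau)/m+n\big)
\]
scalar polynomials of degree less than $n$. For fixed $q$ and $h$, this is $O(d/m+n)$.

One dealing involves $O(n)$ rows and columns of size $O(sn)$, and $O(n^2)$ other messages of size $O(s)$. All $n$ dealings together thus transmit $O(sn^3)$ scalars, broadcasts included. With schoolbook evaluation and interpolation, a user spends $O(sn^3)$ operations as dealer and $O(sn^2)$ on checking each dealing. To test membership in $\cV$, it evaluates its column at the $\beta_l$, reads $\bom$ from $W$, and compares the other components with the table. Step~D costs it $O(sn)$. This gives the bounds for the users.

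The federator takes no part in Steps B and C. It receives and decodes $n+\lceil(d+1)/m\rceil$ words of length $n$. Its broadcasts and remaining work cost $O(d+n)$, and $m\le n$. The decoding bound of Section~\ref{sec:prelim} gives its stated costs.

Item~4 is proved in Appendix~\ref{app:conv}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}
The next estimate is essentially that of~\cite{csx}, on which~\cite{xia} relies through~\cite{fltrust}. We include its proof for completeness. Put $\bar{\bm\zeta}(\bw)=\bu_0(\bw)-\nabla F(\bw)$.

\begin{lem}\label{lem:net}
With probability at least $1-\delta$, all $\bw\in\Theta$ satisfy
\[
\|\bar{\bm\zeta}(\bw)\|\le3\Delta_2\|\bw-\bw^\star\|+4\Delta_1 .
\]
\end{lem}

\begin{proof}
Since $\Delta_i\le\sigma_i^2/\Lambda_i$, Chernoff's bound shows that a mean of $|D_0|$ independent copies of $Y_i$ exceeds $\Delta_i$ with probability at most $\exp(-|D_0|\Delta_i^2/(2\sigma_i^2))$. Apply this to a $\frac12$-net of the unit sphere with at most $6^d$ points. We obtain $\|\bar{\bm\zeta}(\bw^\star)\|\le2\Delta_1$ except with probability $\delta/3$. For each fixed $\bw$ we also obtain
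\begin{equation}\label{eq:point}
\|\bar{\bm\zeta}(\bw)-\bar{\bm\zeta}(\bw^\star)\|\le2\Delta_2\|\bw-\bw^\star\|
\end{equation}
except with probability $(\xi/3)^d\delta/(6J)$.

Put $r=z\sqrt d/J$. For $j=1,\dots,\lceil J\rceil$, take a maximal $\xi jr$-separated subset of $\{\bw\in\Theta:\|\bw-\bw^\star\|\le jr\}$. Comparing volumes, it has at most $(3/\xi)^d$ points. As $\lceil J\rceil\le2J$, inequality \eqref{eq:point} holds on all these sets except with probability $\delta/3$. Outside a third event of probability at most $\delta/3$, the map $\bar{\bm\zeta}$ is $2L_2$-Lipschitz.

Given $\bw$, take the least $j\ge1$ with $\|\bw-\bw^\star\|\le jr$, and compare $\bw$ with the nearest point of the $j$th set. This gives
\[
\|\bar{\bm\zeta}(\bw)\|\le2\Delta_1+(2\Delta_2+2L_2\xi)(\|\bw-\bw^\star\|+r).
\]
Finally, $2L_2\xi=2\sigma_2\sqrt{d/|D_0|}\le\Delta_2$, and $\Delta_2r\le\sigma_1\sqrt{d/|D_0|}\le\frac23\Delta_1$.
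\end{proof}

Work on the event of Lemma~\ref{lem:net}. Put $x=\|\bw-\bw^\star\|$ and $\kappa=\mu/L$. By \eqref{eq:ball}, for $\theta\le2$,
\begin{align*}
\|\bu-\nabla F(\bw)\|&\le\theta\|\nabla F(\bw)\|+(1+\theta)\|\bar{\bm\zeta}(\bw)\|\\
&\le(\theta L+24\Delta_2)x+12\Delta_1 .
\end{align*}
Strong convexity and the Lipschitz bound give
\begin{align*}
\|\bw-\eta\nabla F(\bw)-\bw^\star\|^2&\le(1-2\eta\mu+\eta^2L^2)x^2\\
&=(1-3\kappa^2/4)x^2 .
\end{align*}
Projection onto $\Theta$ does not increase the distance to $\bw^\star$. The next iterate is therefore within distance
\[
\big(\sqrt{1-3\kappa^2/4}+\theta\eta L+24\eta\Delta_2\big)x+12\eta\Delta_1
\]
of $\bw^\star$. For $\theta=2$, the factor of $x$ is at most $1-\Gamma$ with $\Gamma$ as in \eqref{eq:gamma}. For $\theta=\kappa/2$,
\[
\theta\eta L=\kappa^2/4\le\sqrt{1-\kappa^2/4}-\sqrt{1-3\kappa^2/4},
\]
so the term $2\eta L$ can be deleted. Induction on $\rho$ gives \eqref{eq:conv}. \hfill$\square$

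\begin{thebibliography}{99}
\bibitem{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{AISTATS}, 2017.
\bibitem{bonawitz} K. Bonawitz \emph{et al.}, ``Practical secure aggregation for privacy-preserving machine learning,'' in \emph{ACM CCS}, 2017.
\bibitem{blanchard} P. Blanchard, E. M. El Mhamdi, R. Guerraoui, and J. Stainer, ``Machine learning with adversaries: Byzantine tolerant gradient descent,'' in \emph{NeurIPS}, 2017.
\bibitem{brea} J. So, B. G\"uler, and A. S. Avestimehr, ``Byzantine-resilient secure federated learning,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~39, 2021.
\bibitem{byzsecagg} T. Jahani-Nezhad, M. A. Maddah-Ali, and G. Caire, ``ByzSecAgg: A Byzantine-resistant secure aggregation scheme for federated learning based on coded computing and vector commitment,'' arXiv:2302.09913, 2023.
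\bibitem{rflpa} P. Mai, R. Yan, and Y. Pang, ``RFLPA: A robust federated learning framework against poisoning attacks with secure aggregation,'' arXiv:2405.15182, 2024.
\bibitem{giskard} O. Touat, C. Sabater, M. Maouche, and S. Ben Mokhtar, ``Giskard: Byzantine robust and private aggregation for large-scale decentralized learning,'' arXiv:2606.19129, 2026.
\bibitem{joo} H.-G. Joo, S. Hong, and D.-J. Shin, ``Information-theoretically secure aggregation for lightweight federated learning: Resilient to dropouts and adversaries,'' arXiv:2607.20890, 2026.
\bibitem{xia} Y. Xia, C. Hofmeister, M. Egger, and R. Bitar, ``Perfect privacy for discriminator-based Byzantine-resilient federated learning,'' arXiv:2506.13561, 2025.
\bibitem{fltrust} X. Cao, M. Fang, J. Liu, and N. Z. Gong, ``FLTrust: Byzantine-robust federated learning via trust bootstrapping,'' in \emph{NDSS}, 2021.
\bibitem{lcc} Q. Yu \emph{et al.}, ``Lagrange coded computing: Optimal design for resiliency, security, and privacy,'' in \emph{AISTATS}, 2019.
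\bibitem{bgw} M. Ben-Or, S. Goldwasser, and A. Wigderson, ``Completeness theorems for non-cryptographic fault-tolerant distributed computation,'' in \emph{STOC}, 1988.
\bibitem{grr} R. Gennaro, M. O. Rabin, and T. Rabin, ``Simplified VSS and fast-track multiparty computations with applications to threshold cryptography,'' in \emph{PODC}, 1998.
\bibitem{al} G. Asharov and Y. Lindell, ``A full proof of the BGW protocol for perfectly secure multiparty computation,'' \emph{J. Cryptology}, vol.~30, 2017.
\bibitem{byzsfl} Y. Fan \emph{et al.}, ``ByzSFL: Achieving Byzantine-robust secure federated learning with zero-knowledge proofs,'' arXiv:2501.06953, 2025.
\bibitem{prio} H. Corrigan-Gibbs and D. Boneh, ``Prio: Private, robust, and scalable computation of aggregate statistics,'' in \emph{NSDI}, 2017.
\bibitem{akp} B. Applebaum, E. Kachlon, and A. Patra, ``Verifiable relation sharing and multi-verifier zero-knowledge in two rounds: Trading NIZKs with honest majority,'' in \emph{CRYPTO}, 2022.
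\bibitem{cdm} R. Cramer, I. Damg{\aa}rd, and U. Maurer, ``General secure multi-party computation from any linear secret-sharing scheme,'' in \emph{EUROCRYPT}, 2000.
\bibitem{dn} I. Damg{\aa}rd and J. B. Nielsen, ``Scalable and unconditionally secure multiparty computation,'' in \emph{CRYPTO}, 2007.
\bibitem{pine} G. N. Rothblum, E. Omri, J. Chen, and K. Talwar, ``PINE: Efficient norm-bound verification for secret-shared vectors,'' arXiv:2311.10237, 2023.
\bibitem{csx} Y. Chen, L. Su, and J. Xu, ``Distributed statistical machine learning in adversarial settings: Byzantine gradient descent,'' arXiv:1705.05491, 2017.
\bibitem{aflguard} M. Fang, J. Liu, N. Z. Gong, and E. S. Bentley, ``AFLGuard: Byzantine-robust asynchronous federated learning,'' arXiv:2212.06325, 2022.
\bibitem{fy} M. Franklin and M. Yung, ``Communication complexity of secure computation,'' in \emph{STOC}, 1992.
\bibitem{gao} S. Gao, ``A new algorithm for decoding Reed--Solomon codes,'' in \emph{Communications, Information and Network Security}. Kluwer, 2003.
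\bibitem{vzgg} J. von zur Gathen and J. Gerhard, \emph{Modern Computer Algebra}, 3rd~ed. Cambridge University Press, 2013.
\end{thebibliography}

\end{document}
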